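# Sequential testing of *k*-out-of-*n* systems: An approximation scheme for series-parallel precedence constraints and hardness for chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** A $k$-out-of-$n$ system works if at least $k$ of its $n$ components work. We seek an adaptive policy that identifies the system state at minimum expected cost, using independent tests that are subject to precedence constraints. For arbitrary constraints, we prove that if the cost is capped at a budget $B$, then a policy within $\varepsilon B$ of the optimum needs only a number of test sets that depends on $\varepsilon$ alone. From this we derive a polynomial-time approximation scheme for the uncapped problem, with arbitrary $k$, costs and probabilities. It applies to two-dimensional orders (which include chains, in- and out-forests and series-parallel orders), interval orders, and precedence graphs of bounded treewidth. We also show that the exact problem is PSPACE-complete for disjoint chains with unit costs. For $k=2$ and for $k=n-1$ it is strongly NP-hard, and has no fully polynomial scheme unless P = NP, even when every chain has at most two tests.

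**Keywords:** system testing, precedence constraints, dynamic programming, approximation scheme, computational complexity.

## 1 Introduction and related work

A pumping station with five pumps may be fit for service as long as four of them work. An inspector who has to certify the station can stop after finding four good pumps or two bad ones, and some pumps can only be reached after others have been opened. Which pump should come next depends on what has been found so far. This is the *sequential testing* problem for a $k$-out-of-$n$ (or $k$:$n$) system with precedence constraints.

Two special cases are well understood. Without precedence constraints, an optimal policy can be found in polynomial time for every $k$ [1, 3, 18]. For $n$:$n$ and 1:$n$ systems a policy is simply a sequence, and an optimal one can be found in polynomial time for rooted forests [8] and series-parallel orders [14], although general orders are NP-hard [11].

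Much less is known when redundancy and precedence constraints occur together. Chiu et al. [4] study disjoint chains, but their procedure for $k$:$n$ systems is optimal only under additional conditions (see [20]). Wei et al. [21] give exact exponential algorithms, including a dynamic program (DP) over the feasible sets of tests. Rostami et al. [17] greatly extend the reach of this DP for $k=n$, and report that memory is what eventually stops it. The recent review [20] lists no approximation guarantee for $k$:$n$ systems with precedence constraints, and we know of no earlier hardness result for chains.

The work of Rostami et al. raises two questions. How much of the DP's state space is really needed? And do the precedence structures that are easy for $n$:$n$ systems remain easy when there are spare components? Our contributions are as follows.

1. For every $k$ and every precedence order, if the cost is capped at $B$, then a constant number of test sets supports a policy within $\varepsilon B$ of the optimum (Theorem 1).
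2. There is a polynomial-time approximation scheme (PTAS), relative to the best adaptive policy, for two-dimensional orders, interval orders and precedence graphs of bounded treewidth (Theorem 2).
3. The exact problem is PSPACE-complete for disjoint chains with unit costs (Theorem 3). Hence no polynomial procedure is optimal for all chain instances unless P = PSPACE.
4. A single spare component makes the problem strongly NP-hard for chains of at most two tests, and rules out a fully polynomial scheme (FPTAS) unless P = NP (Theorem 4).

Several of our tools have precedents. Policies that work in batches were introduced for stochastic knapsack by Bhalgat et al. [2], and developed by Li and Yuan [13] and Fu et al. [7], who search over batches by means of signatures. The framework of [7] needs a bounded number of counter values, and obtains this for threshold problems by relaxing the threshold. Here $k$ is unbounded and cannot be relaxed, there are two ways to stop, and every batch must respect the precedence order. Our signatures are the moment profiles of Daskalakis and Papadimitriou [5]. Our scan of two-dimensional orders resembles the knapsack algorithm of Kolliopoulos and Steiner [12]. Decomposition by cost scale is used by Sitters [19], and by Nielsen et al. [15] in their PTAS for non-adaptive, unit-cost $k$:$n$ testing without precedence constraints. Dean et al. [6] prove PSPACE-hardness for variants of stochastic knapsack.

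Section 2 defines the problem. Section 3 bounds the state space, Section 4 develops the approximation scheme, and Section 5 contains the hardness results. Section 6 concludes.

## 2 Problem statement

We are given a set $N$ of $n$ tests, a partial order $E$ on $N$, and an integer $k\in\{1,\dots,n\}$. Test $j$ has a rational cost $c_j\ge0$ and a rational success probability $p_j\in[0,1]$. The outcomes $X_j\in\{0,1\}$ are independent. For $J\subseteq N$ we write $c(J)$, $X(J)$, $\mu(J)$ and $v(J)$ for the sums over $J$ of $c_j$, $X_j$, $p_j$ and $p_j(1-p_j)$. We call $v(J)$ the *variance* of $J$.

A test is *eligible* when all its predecessors have been performed. The set of performed tests is therefore always an *ideal*, that is, a set closed under taking predecessors. A *state* $(I,x)$ consists of this ideal and the number $x$ of successes in it. The diagnosis is *complete* when $x\ge k$ (the system is up) or $|I|-x\ge n-k+1$ (it is down). Only performed tests count, even if $p_j\in\{0,1\}$. A policy selects eligible tests until the diagnosis is complete, and OPT is the minimum expected cost of a policy.

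We also use a *capped* problem with a budget $B>0$, in which a policy may stop at any time. If it stops in $(I,x)$, its *charge* is $\min\{c(I),B\}$ when the diagnosis is complete, and $B$ otherwise. Let $H(B)$ be the minimum expected charge. Equivalently, $H(B)$ is the minimum of $\mathbb E\min\{C,B\}$ over all policies that complete the diagnosis, where $C$ is the cost of the policy. In particular, $H(B)$ is nondecreasing and $H(B)/B$ is nonincreasing.

Let $\mathcal F$ be a family of ideals. An *$\mathcal F$-policy* repeatedly either stops, or moves from its current ideal $I$ to a larger ideal $I'\in\mathcal F$ by performing the whole batch $I'\setminus I$. The best $\mathcal F$-policy is found by backward recursion over at most $(n+1)|\mathcal F|+1$ states.

**Example:** Let $n=3$, $k=2$, $E=\{(1,2)\}$ and $p=(0.5,0.9,0.1)$, with unit costs. Every fixed sequence has expected cost $2.5$. It is better to start with test 1, and to continue with test 2 after a success and with test 3 after a failure. This costs $2.1$. For $B=2.5$, the family $\{\{1\},\{1,2\},\{1,3\}\}$ supports a policy with expected charge $2.05$. □

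## 3 A bounded state space

**Theorem 1.** *For every $\varepsilon>0$ there is a number $M$ with the following property. For every instance and every $B>0$, there are a family $\mathcal F$ of at most $M$ ideals and an $\mathcal F$-policy with expected charge at most $H(B)+\varepsilon B$.*

The proof has three parts. While outcomes are fairly predictable, we test ahead along the likely path (Section 3.2). When they are not, and only successes matter, we let each real batch steer a simulation of the optimal policy (Section 3.3). Finally, we reduce the two ways of stopping to one (Section 3.4).

### 3.1 Preliminaries

Scale the costs so that $B=1$. We consider three *goals*: completing the diagnosis, seeing $k$ successes (the *up* goal), and seeing $n-k+1$ failures (the *down* goal). Charges are defined in the same way for each goal, and $W$, $W^+$ and $W^-$ denote the respective optimal expected charges from a given state. Exchanging successes and failures turns the down goal into an up goal.

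Each goal has an optimal policy that depends only on the state, and that stops once the goal is reached or $c(I)\ge1$. A state is *$(M,\varepsilon)$-good* for a goal if some $\mathcal F$-policy with $|\mathcal F|\le M$, started in that state, is within $\varepsilon$ of the optimal expected charge.

We use three facts, in which $\Phi$ is the standard normal distribution function.

- **(F1)** Suppose that a policy ends with the ideal $S$. If we first complete an ideal $Z$ and then imitate the policy, skipping known tests, we end with $S\cup Z$. The charge rises by at most $c(Z\setminus S)$, and it does not rise if it was already 1.
- **(F2)** The mean $\mu$ of a sum of independent indicators is at least its variance. By Chebyshev's inequality, the sum is below $\mu/2$ with probability at most $4/\mu$.
- **(F3)** For every $\eta>0$ there is $u_0\ge1$ such that the following holds for all $u\ge u_0$. Consider a finite martingale that starts at 0, has increments of absolute value at most 1, and whose conditional variances always sum to a number in $[u,u+\frac14]$. Then its final value divided by $\sqrt u$ has a distribution function that is everywhere within $\eta$ of $\Phi$. This is a special case of the martingale central limit theorem of Heyde and Brown [10].

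Fix $\delta\in(0,\frac12)$. For an ideal $I$, let
$$s(I)=\max\{v(Y)\mid Y\subseteq N\setminus I,\ I\cup Y\text{ is an ideal},\ c(Y)\le\delta\}.$$
Given a threshold $v_0\ge1$, we call a state $(I,x)$ *noisy* if $s(I)\ge v_0$.

### 3.2 Testing ahead

**Lemma 1.** *Fix a goal. If every noisy state is $(M,\varepsilon)$-good, then every state is $(M',\varepsilon+2\delta)$-good, where $M'$ depends only on $M$, $\delta$ and $v_0$.*

**Proof:** Put $V=(2/\delta+1)v_0$ and $\delta'=\delta/(2V)$. Let $\pi$ be an optimal policy as in Section 3.1. Designate a likeliest outcome for every test, and call the other outcome a *surprise*. Test $j$ gives a surprise with probability $\min\{p_j,1-p_j\}\le2p_j(1-p_j)$.

We proceed in rounds. If $\pi$ stops in the current state, we stop. If the state is noisy, we switch to its good policy. Otherwise, consider the sequence of tests that $\pi$ performs from this state if no surprise occurs, and let $Y$ be its longest initial part of cost at most $\delta'$. We perform $Y$ as a batch. If $Y$ contains no surprise and the sequence has a further test, we also perform that test.

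Group the rounds by the value of $\lfloor2c(I)/\delta\rfloor$ at their start. There are at most $2/\delta+1$ groups. The sets $Y$ of one group all lie in an extension, of cost at most $\delta/2+\delta'\le\delta$, of the ideal at which the group starts. That state is not noisy, so these sets have total variance below $v_0$. Hence the sets $Y$ of all rounds have total variance at most $V$, and their expected number of surprises is at most $2V$.

A round follows $\pi$ up to and including the first surprise in $Y$. By (F1), finishing $Y$ raises the optimal expected charge by at most $\delta'$. The expected loss over all rounds is thus at most $2V\delta'=\delta$.

We now also stop if the number of surprises in the sets $Y$ exceeds $D=2V/\delta$. By Markov's inequality, this loses at most another $\delta$. A round without a surprise in $Y$ either costs more than $\delta'$ or is the last one, so there are at most $1/\delta'+D+3$ rounds. Each round uses at most two ideals and can be continued from at most $2D+3$ states. The total number of ideals is therefore bounded as claimed. □

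### 3.3 Simulating the optimal policy

An adaptive policy chooses its tests while it sees their outcomes, whereas a batch must be chosen beforehand. We get around this with a delay. We simulate a short part of the optimal policy, perform its tests for real, and use the real result to drive the *next* part of the simulation. The differences between real and simulated results then telescope. A slight pessimism in the simulation pays for what remains.

**Lemma 2.** *There are $v_0$ and $M$, depending only on $\delta$, such that every noisy state is $(M,4\delta)$-good for the up goal.*

**Proof:** Put $T=\lceil1/\delta\rceil$. We will choose a large integer $m$, then $\eta$ and an integer $Q$, and finally $v_0\ge\max\{mu_0,16,8/\delta\}$, with $u_0$ as in (F3). Put $\gamma=m^{-3/4}$. Let $\pi$ be an optimal policy from the noisy state $(I_1,x)$.

*Stretches and steps.* Cut a run of $\pi$ into *stretches*. A stretch ends as soon as its cost exceeds $\delta$ or $\pi$ stops, so there are at most $T$ of them. Let $I_t$ be the ideal at the start of stretch $t$, and put
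$$\sigma_t^2=\max\{s(I_1),\dots,s(I_t)\}\ge v_0 .$$
Without its last test, stretch $t$ costs at most $\delta$. Its variance is therefore at most $\sigma_t^2+\frac14$.

Put $u=\sigma_t^2/m\ge u_0$ and cut stretch $t$ into *steps*. A step ends as soon as its variance reaches $u$ or the stretch ends. There are at most $m+1\le2m$ steps, each of variance at most $2u$. We pad the last step with fictitious fair coins until its variance reaches $u$.

The *score* of a step is its number of successes minus the sum of its success probabilities, divided by $\sqrt u$. By (F3), given the past, the distribution function of the score of a padded or full step is within $\eta$ of $\Phi$.

We also need a tail bound. For $|\lambda|\le1$ we have $\mathbb E e^{\lambda(X_j-p_j)}\le e^{\lambda^2p_j(1-p_j)}$. Taking $\lambda=\pm1/\sqrt u$ shows that the score $\xi$ of any step, padded or not, satisfies $\mathbb E e^{\pm\xi}\le e^2$. Hence
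$$\Pr(|\xi|>2\ln m)\le2e^2/m^2. \tag{3.1}$$

A step can be generated from a real *seed* $g$. List its possible histories, including any padding, by increasing score. Assign to them consecutive subintervals of $(0,1)$ whose lengths are their probabilities, and select the history whose interval contains $\Phi(g)$. Its score $\xi$ satisfies $|\Phi(\xi)-\Phi(g)|\le\eta$. Independent standard normal seeds generate a run of $\pi$ with the correct distribution.

*The new policy.* We generate a simulated run of $\pi$ step by step, using seeds of the form $G-\gamma$. After generating a step, we perform its tests for real, as a batch. The simulation never sees the individual real outcomes.

For the first step of a stretch, $G$ is a fresh standard normal variable. For a later step, let $\zeta$ be the real score of the preceding batch, and let $F$ be its distribution function given the past. Draw $U$ uniformly from $[F(\zeta-),F(\zeta)]$. Divide $(0,1)$ into $Q$ equal cells, draw $U'$ uniformly from the cell containing $U$, and set $G=\Phi^{-1}(U')$. Given the past, $U$ and $U'$ are uniform on $(0,1)$, so $G$ is standard normal. By (F3),
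$$|\Phi(\zeta)-\Phi(G)|\le\eta+1/Q.$$

Suppose that the simulated run ends with the ideal $S$. Let $\sigma$ be the last value of $\sigma_t$, and let $Y^*$ attain $s(I_{t'})=\sigma^2$ for some stretch $t'$. We finish by moving to the ideal $S\cup Y^*$, at an extra cost of at most $\delta$.

*Choice of constants.* The at most $2mT$ variables $G$ are independent and standard normal. Shifting each of them by $\gamma$ changes their joint law by at most $\gamma\sqrt{2mT}=m^{-1/4}\sqrt{2T}$ in total variation. The same bound applies to the law of the simulated run.

Call the execution *regular* if every $G$ has absolute value at most $m$, and every real or simulated score, with or without padding, has absolute value at most $2\ln m$. The bound (3.1) also holds for real scores. By a union bound, the probability of an irregular execution tends to 0 as $m$ grows, uniformly over all instances.

Choose $m$ so that this probability and the total variation distance are both at most $\delta$, and so that
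$$\ln m\ge3,\qquad 9Tm^{-1/2}\ln m\le m^{-1/4}/4. \tag{3.2}$$
Then choose $\eta$ and $Q$ so that $|g|\le m+1$ and $|\Phi(y)-\Phi(g)|\le\eta+1/Q$ together imply $|y-g|\le1/m$.

*Comparing successes.* Consider a regular execution, and a stretch $t$ with $\ell$ steps and variance $w_t$. Let $\xi_i$ and $\zeta_i$ be its simulated and real scores, and let $\xi'_\ell$ be the last simulated score without padding. For $i<\ell$, the variable $G$ of step $i+1$ satisfies $|\zeta_i-G|\le1/m$ and $|\xi_{i+1}-(G-\gamma)|\le1/m$. Thus $\zeta_i-\xi_{i+1}\ge\gamma-2/m$.

In this stretch, the number of real successes minus the number of simulated successes equals
$$\sqrt u\Big[\sum_{i<\ell}(\zeta_i-\xi_{i+1})+\xi_\ell-\xi_1+\zeta_\ell-\xi'_\ell\Big]\ \ge\ \sqrt u\,(\ell\gamma-9\ln m).$$
Since $w_t\le2u\ell$ and $\sigma_t\le\sigma$, this is at least $m^{-1/4}w_t/(2\sigma)-9\sigma m^{-1/2}\ln m$. Put $w=v(S\setminus I_1)$. Summing over the stretches and using (3.2), the total difference is at least
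$$m^{-1/4}\Big(\frac{w}{2\sigma}-\frac{\sigma}{4}\Big). \tag{3.3}$$

If $w\ge\sigma^2/2$, then (3.3) is nonnegative. Otherwise (3.3) is at least $-\sigma$, and $v(Y^*\setminus S)\ge\sigma^2-w>\sigma^2/2$. By (F2), the final batch then supplies at least $\sigma^2/4\ge\sigma$ further successes, except with probability $8/\sigma^2\le\delta$.

So, except with probability $2\delta$, we end with at least as many successes as the simulated run, at an extra cost of at most $\delta$. The simulated run has expected charge at most $W^+(I_1,x)+\delta$. Our expected charge is therefore at most $W^+(I_1,x)+4\delta$.

*Counting ideals.* Fix the auxiliary randomness at values that do not increase the expected charge. This randomness consists of the fresh normal variables and the relative positions of $U$ and $U'$ in their intervals. The real outcomes now affect the choice of batches only through the cells that contain $U$. There are at most $2mT+1$ batches, with at most $Q$ continuations after each, so the number of ideals depends only on $\delta$. □

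By Lemmas 1 and 2, every state is $(M_1,6\delta)$-good for the up goal and for the down goal, where $M_1$ depends only on $\delta$.

### 3.4 Choosing between up and down

If the system state is really in doubt, a policy must perform tests that carry almost all of the variance. We may as well do those first. This is loosely analogous to the argument of [1, 18] that some test is needed for both conclusions.

**Lemma 3.** *There is $v_1\ge1$, depending only on $\delta$, with the following property. If $v(N)\ge v_1$, then some ideal $Z$ satisfies*
$$\mathbb E\min\{W^+(Z,X(Z)),\,W^-(Z,X(Z))\}\le W(\emptyset,0)+5\delta .$$

**Proof:** A complete diagnosis of a system that is up also reaches the up goal. Hence $W^+(Z,x)$ exceeds $W(Z,x)$ by at most the conditional probability that the system is down, and symmetrically for $W^-$. If one of the two system states has probability below $\delta$, we can therefore take $Z=\emptyset$.

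Otherwise put $\sigma^2=v(N)$ and $a=\sigma/\sqrt\delta$, where we may assume $a\ge2$. Chebyshev's inequality gives $|k-\mu(N)|\le a$, and then $\Pr(|X(N)-k|>2a)\le\delta$.

Take an optimal policy for the capped problem that continues exactly until the diagnosis is complete, and let $S$ be its final ideal. If it concludes "up", then $X(N)-k$ is the number of successes in $N\setminus S$. If it concludes "down", then $k-X(N)$ exceeds the number of failures in $N\setminus S$. Given a run with $v(N\setminus S)>4a$, (F2) shows that $|X(N)-k|>2a$ with probability at least $\frac12$. Therefore
$$\Pr(v(N\setminus S)>4a)\le2\delta .$$

Let $\mathcal G$ be the event that $c(S)<1$ and $v(N\setminus S)\le4a$. If $\Pr(\mathcal G)=0$, then $W(\emptyset,0)\ge1-2\delta$ and $Z=\emptyset$ works. Otherwise define
$$Z=\{j\in N\mid\Pr(j\notin S\mid\mathcal G)\le\delta\}.$$
This is an ideal, because $S$ always is. Taking expectations conditional on $\mathcal G$ gives
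$$v(N\setminus Z)\le4a/\delta,\qquad(1-\delta)c(Z)\le1,\qquad\mathbb E[c(Z\setminus S)\mid\mathcal G]\le\delta c(Z)\le2\delta .$$
By (F1), testing $Z$ first loses at most $2\delta$ in expectation on $\mathcal G$, nothing when $c(S)\ge1$, and at most $2\delta$ on the remaining event. Thus $\mathbb EW(Z,X(Z))\le W(\emptyset,0)+4\delta$.

Predict "up" if $X(Z)+\mu(N\setminus Z)\ge k$, and "down" otherwise. A wrong prediction implies $|X(N)-k|\le|X(N\setminus Z)-\mu(N\setminus Z)|$. Its probability is therefore at most
$$\Pr(|X(N)-k|\le\sigma^{3/4})+4\delta^{-3/2}\sigma^{-1/2}.$$
By (F3), this is at most $\delta$ once $\sigma$ is large enough. Pursuing the predicted goal proves the lemma. □

**Proof of Theorem 1:** Take $\delta=\min\{\varepsilon,1\}/12$. If $v(N)<v_1$, apply Lemma 1 to the goal of completing the diagnosis, with threshold $v_0=v_1$. No state is noisy, so the theorem follows.

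Otherwise, perform the ideal $Z$ of Lemma 3, observe $x=X(Z)$, and pursue whichever of the up and down goals has the smaller value. Suppose that this is the up goal; the other case is symmetric. Let $i$ be the least integer with $W^+(Z,x)\le i\delta$, and let $x_i\le x$ be the least number of successes with $W^+(Z,x_i)\le i\delta$. Follow the good policy of the state $(Z,x_i)$, ignoring the surplus successes. Its expected charge is at most $W^+(Z,x)+7\delta$.

At most $2(\lceil1/\delta\rceil+1)$ good policies occur, each with at most $M_1$ ideals. The total loss is at most $12\delta\le\varepsilon$. □

## 4 Approximation scheme

We call $E$ *structured* if it belongs to one of the following classes.

- $E$ is *two-dimensional*: it is the intersection of two linear orders. All series-parallel orders have this property, and hence so do disjoint chains, in-forests and out-forests.
- $E$ is an *interval order*: the tests correspond to closed intervals, and $i$ precedes $j$ iff the interval of $i$ ends before that of $j$ begins.
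- The transitive reduction of $E$, viewed as an undirected graph, has treewidth at most a fixed constant.

Each class is closed under deleting an ideal.

### 4.1 Finding the ideals

**Lemma 4.** *Fix $\eta>0$. For structured $E$ and any $B>0$, one can compute in polynomial time a family $\mathcal F$ and an $\mathcal F$-policy with expected charge at most $H(B)+\eta B$, together with its exact expected charge and its probability of ending without a diagnosis.*

**Proof:** Scale so that $B=1$, put $\varepsilon=\eta/6$, and take $M$ from Theorem 1. With $R=\lceil n/\varepsilon\rceil$, round every $p_j$ and every $\min\{c_j,1\}$ down to multiples $\hat p_j$ and $\hat c_j$ of $1/R$. This changes the expected charge of any policy by at most $2\varepsilon$.

We use Theorem 3 of [5]. Consider two equally long lists of probabilities in $[0,\frac12]$ that have the same power sums of degrees $1,\dots,d$. The corresponding sums of independent indicators then have total variation distance at most $13(d+1)^{1/4}2^{-(d+1)/2}$. (Lists of length at most $d$ with these power sums coincide up to order.) Choose $d$ so that this bound is at most $\varepsilon2^{-M-1}$.

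The *signature* of a set $J$ consists of $\hat c(J)$ and the sums
$$\sum_{j\in J:\ \hat p_j\le1/2}\hat p_j^{\,\ell},\qquad\sum_{j\in J:\ \hat p_j>1/2}(1-\hat p_j)^{\ell}\qquad(\ell=0,\dots,d),$$
with $0^0=1$. A list of $M$ ideals gives every test a *label*, namely the set of indices of the ideals that contain it. The labels divide $N$ into $2^M$ cells, and the signature of the list consists of the signatures of these cells. Signatures are additive over tests, and there are only polynomially many of them.

Two lists with the same signature have the same inclusions, sizes and rounded costs. In the rounded instance, their vectors of success counts per cell have total variation distance at most $\varepsilon$. The best policy for a list depends only on these counts, so it transfers to the other list with a loss of at most $\varepsilon$. It therefore suffices to find one list for every attainable signature, and to evaluate each in the original instance by backward recursion. The best of these is within $\varepsilon+2\varepsilon+\varepsilon+2\varepsilon=\eta$ of $H(1)$.

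We find the lists by a DP that assigns the labels one test at a time, and keeps one partial assignment for every partial signature and every value of the following additional information.

For a two-dimensional order, compute the two linear orders [16] and scan the tests in the first. For each of the $M$ sets, record the lowest rank in the second order of a test that has been left out. The set remains an ideal iff only tests of lower rank than this are added.

For an interval order, a set is an ideal iff, for some point $t$, it contains all intervals that end before $t$ and none that begin after $t$. We may take $t$ to be a left endpoint or $-\infty$. Enumerate the $M$ points. The labels of different tests can then be chosen independently.

For bounded treewidth, the only requirement is that along each arc of the transitive reduction, the label of the tail contains that of the head. Work upwards through a tree decomposition, recording the labels in the current bag and the signature of the tests that have already left it. □

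### 4.2 Removing the budget

An error of $\eta B$ does not by itself give a relative guarantee, because rare and very expensive runs may dominate OPT. We therefore work in *epochs*. After an epoch that ends in an incomplete state $(I,x)$, the remaining tests form a $(k-x)$:$(n-|I|)$ instance, for which we choose a new budget.

Fix an integer $L>126$, and put $\beta=2^{-L}$ and $\eta=\beta^2/L$. For the current instance, let $h(B)$ be the expected charge of the policy of Lemma 4, and let $f(B)$ be its probability of ending without a diagnosis. We may assume that this policy stops instead of moving to an ideal of cost above $B$. Its actual cost then never exceeds its charge.

**Algorithm 1** (one epoch)

1. Perform eligible tests of cost zero as long as there are any, and stop if the diagnosis is complete. Let $c_0$ be the smallest cost of an eligible test.
2. Let $b$ be the first number in $c_0,2c_0,4c_0,\dots$ with $h(b)\le\beta b$.
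3. Choose $B\in\{2b,4b,\dots,2^Lb\}$ so as to minimize $Bf(B)$.
4. Run the policy of Lemma 4 with budget $B$.

**Theorem 2.** *For every fixed $\varepsilon>0$ and every instance with structured $E$, there is a policy with expected cost at most $(1+\varepsilon)\mathrm{OPT}$ whose decisions are computed in polynomial time. Here $k$, the costs and the probabilities are arbitrary.*

**Proof:** We repeat Algorithm 1 until the diagnosis is complete. Step 1 does not increase the expected optimal remaining cost. Step 2 takes polynomially many iterations, because $h(b)\le c(N)+\eta b$. Since $H(c_0)=c_0$, we have $b>c_0$, and so
$$H(b)\ge H(b/2)\ge(\beta-\eta)b/2\ge\beta b/4. \tag{4.1}$$
Every candidate $B$ satisfies $f(B)\le h(B)/B\le H(b)/b+\eta\le2\beta$. In particular, each epoch performs at least one test, and there are at most $n$ epochs.

*The loss in one epoch.* Let $V$ be the optimal expected cost of the instance after Step 1, and let $C$ be the random cost of a policy that attains it. Let $V'$ be the optimal remaining cost after the epoch. If the epoch ends without a diagnosis, we could imitate that policy from its beginning and skip known tests. Hence $\mathbb EV'\le\mathbb E(C-B)^++Bf(B)$. Also $h(B)\le\mathbb E\min\{C,B\}+\eta B$. Adding these gives
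$$h(B)+\mathbb EV'\le V+\eta B+Bf(B). \tag{4.2}$$

Evaluating the policy for budget $B$ under budget $B/2$ shows that $H(B/2)\le h(B)-Bf(B)/2$. Thus every candidate satisfies
$$Bf(B)\le2\big(H(B)-H(B/2)\big)+2\eta B.$$
Write $H^*=H(b/\beta)$. By (4.1), $\eta b/\beta=\beta b/L\le4H^*/L$. Summing over the $L$ candidates, we find that the chosen one has $Bf(B)\le(2+16/L)H^*/L$. Consequently
$$\eta B+Bf(B)\le7H^*/L. \tag{4.3}$$

*Paying for the loss.* One policy for the budget $b/\beta$ runs this epoch and the next, and then stops. It ends without a diagnosis with probability at most $4\beta^2$. If $h'$ denotes the expected charge of the next epoch, then (4.1) gives
$$H^*\le h(B)+h'+4\beta b\le17h(B)+h', \tag{4.4}$$
where we used $H(b)\le H(B)\le h(B)$.

Let $A$ be the expected total charge of all epochs, which is at least our expected cost. Take expectations in (4.2)–(4.4) and sum over the epochs. This gives $A\le\mathrm{OPT}+126A/L$, and a large enough $L$ proves the theorem. □

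For $k=n$ the policy is a sequence. Theorem 2 then gives a PTAS for the problem of [17] on all three classes of orders.

## 5 Complexity results

The instances in this section contain at least $k$ tests that succeed with certainty. The diagnosis therefore ends exactly at the $k$-th success. We may also assume that an eligible test of cost zero is performed at once.

### 5.1 Disjoint chains

**Theorem 3.** *Deciding whether OPT is at most a given number is PSPACE-complete, even if $E$ consists of disjoint chains, all costs equal 1, and all $p_j\in\{0,\frac12,1\}$.*

**Proof:** The DP recursion has depth $n$ and uses numbers of polynomial length, so the problem is in PSPACE. We reduce from deciding a quantified Boolean formula [9] with variables $y_1,\dots,y_m$, of which $y_1$ is existential, and clauses $C_1,\dots,C_h$.

*A subtraction game.* Introduce the *nodes*
$$a_0,\ b_{y_1},\ b_{\neg y_1},\ a_1,\ \dots,\ b_{y_m},\ b_{\neg y_m},\ a_m,\ a_{m+1},\ \dots,\ a_{m+h},$$
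and number them $1,\dots,\nu$ in this order. Put $D=3\nu^2+1$, $g(i)=i+Di^2+D^2i^3$ and $\Gamma=g(\nu)$. We identify node number $i$ with the integer $15\Gamma-3g(i)$. A sum of three values of $g$ determines the first three power sums of the arguments. Hence a sum of two or of three nodes determines its summands, up to order.

A *token* $(u,w,s)$, with nodes $u>w$ and a sign $s=\pm1$, has *size* $u-w+s\ge2$. We create the following tokens.

- For each literal $\ell$ of $y_i$, a token $(a_{i-1},b_\ell,s)$. Here $s=-1$ if $y_i$ is universal and $\ell=\neg y_i$, and $s=+1$ otherwise.
- For each literal $\ell$ of $y_i$, the *literal token* $(b_\ell,a_i,+1)$.
- For each clause $C_j$, a token $(a_{m+j-1},a_{m+j},-1)$.

Let $P$ consist of all nodes and of the numbers $a_{m+j-1}-b_\ell+a_i$, where $\ell\in C_j$ is a literal of $y_i$. All elements of $P$ are multiples of 3 in $[9\Gamma,15\Gamma)$. The *positions* are the numbers $e\pm1$ with $e\in P$. A position is *live* if it equals $u+s$ for some token $(u,w,s)$, or $a_{m+j-1}+1$ for some clause $C_j$. All other positions are *final*.

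The game starts at $k=a_0+1$. At a live position $r$, the player must spend an unused token whose size $z$ satisfies $r-z\in P$. An adversary then moves to $r-z-1$ or $r-z+1$. The player wins on reaching a final position.

Suppose that the token $(u,w,s)$ is legal at the live position $e+s'$, where $e$ is a node. Reduction modulo 3 gives $s=s'$, so $e-u+w\in P$. If this number is a node, then uniqueness of sums of two nodes gives $e=u$. If it equals $a_{m+j-1}-b_\ell+a_i$, then uniqueness of sums of three nodes gives $u=b_\ell$, and hence $w=a_i$ and $e=a_{m+j-1}$. So a token $(u,w,s)$ is legal exactly at $u+s$ and, if it is the literal token of $\ell$, at $a_{m+j-1}+1$ for the clauses $C_j$ that contain $\ell$.

Interpret spending the literal token of $\ell$ at $b_\ell+1$ as making $\ell$ false. The player sets the existential variables and the adversary sets the universal ones, in order. The adversary then selects a clause, and the player needs the unspent token of one of its literals. Every other choice of the adversary leads to a final position. Thus the player can force a win iff the formula is true.

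*The testing instance.* Define $\varphi(r)=1$ for $r\in P$, $\varphi(r)=3$ for all other integers $r\ge1$, and $\varphi(r)=-6r$ for $r\le0$. Each chain starts with a sure failure, its *head*, which carries the entire cost of the chain.

- A token of size $z$ becomes a chain whose head costs $6z+1$, followed by two fair tests and $z-1$ sure successes.
- Every $e$ that belongs to $P$ or is a final position gets a *closing chain*. Its head costs $6e+\varphi(e)$ and is followed by $e$ sure successes.

A policy opens whole chains one at a time. Let $r$ be the number of successes still needed, and put $\Psi(r)=6r+\varphi(r)$, which is zero for $r\le0$. The *slack* of opening a chain is its cost plus the expected change in $\Psi$. The expected cost of a policy is $\Psi(k)$ plus its expected total slack.

For a token chain, with $y=r-z$, the slack is
$$1+\tfrac14\big(\varphi(y-1)+2\varphi(y)+\varphi(y+1)\big)-\varphi(r).$$
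If $y\in P$, this equals $3-\varphi(r)\ge0$. If $y\notin P$, the sum in parentheses is at least 9, and the slack is positive.

For the closing chain of $e$, the slack is $\varphi(e)+\varphi(r-e)-\varphi(r)$, which is zero for $r=e$. For $r<e$ we have $\varphi(r-e)\ge6$. For $r>e$ we have $0<r-e<9\Gamma$, so $\varphi(r-e)=3$. The slack is positive in both cases.

Hence $\mathrm{OPT}\ge\Psi(k)$, with equality iff some policy never incurs positive slack. At a live position, the choices without slack are exactly the legal moves of the game. Such a move leads either to an element of $P$, where the policy can close, or to one of the adversary's two options, each with probability $\frac14$. At a final position the policy can also close. So $\mathrm{OPT}=\Psi(k)$ iff the formula is true.

*Unit costs.* Replace each head of cost $K$ by $K$ consecutive sure failures, insert a sure failure before every sure success, and give all tests cost 1. The instance still has polynomial size. Every run ends with exactly $k$ successes, so the sum of $p_j$ over the performed tests has expectation $k$. The expected number of tests is therefore
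$$2k+\mathbb E\sum_{j\text{ performed}}(1-2p_j).$$
An initial part of a chain contributes at least $K$ to this sum if it contains the whole head, and at least 0 otherwise. It contributes exactly $K$ if it ends with a fair test or a sure success.

A policy for the new instance thus yields one for the old instance that is cheaper by at least $2k$: open each chain when its head has been completed. Conversely, an old policy yields a new one that costs exactly $2k$ more. The new optimum therefore equals $2k+\Psi(k)$ if the formula is true, and is larger otherwise. □

### 5.2 One spare component

**Theorem 4.** *For every fixed $k\ge2$, the problem is strongly NP-hard and has no FPTAS unless P = NP, even if $E$ consists of disjoint chains of at most two tests. The same holds for $(n-k+1)$:$n$ systems, and in particular for $(n-1)$:$n$ systems.*

**Proof:** The last claim follows by exchanging successes and failures. It suffices to treat $k=2$, because we can add $k-2$ free sure successes. We reduce from 3-PARTITION [9]. We are given positive integers $a_1,\dots,a_{3m}$ with sum $A=mb$, all strictly between $b/4$ and $b/2$, and must split them into $m$ groups of sum $b$. Put $L=10mA^3$.

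We create *pairs*, which are chains of two tests. The first test carries the cost of the pair, and each test has a *weight*.

- For each $j$, a *small* pair has weights $a_j,a_j$ and cost $2a_j$.
- For $i=1,\dots,m-1$, *large* pair $i$ has weights $2ib,\ L-2ib$ and cost $2L$.

For a pair $j$, let $c_j$ be its cost, $w_j$ the sum of its weights and $d_j$ their product. The ratio $c_j/w_j$ is 1 for small pairs and 2 for large pairs. Let $\Omega$ be the total weight, $C$ the total cost, and $\varepsilon=1/(C\Omega^3)$. A test of weight $\alpha$ succeeds with probability $\varepsilon\alpha$. Finally, add two unconstrained *reserve* tests that surely succeed and cost $K=3C/\varepsilon^3$ each.

Let $X$ be the number of successes in all pairs. Every policy uses at least $(2-X)^+$ reserve tests. Suppose that a policy uses its first reserve test while some pair is unopened. The history leading there has probability at least $\varepsilon/2$, and that pair contains two successes with probability at least $\varepsilon^2$. This wastes at least $K\varepsilon^3/2>C$ in expectation. An optimal policy therefore uses the reserve tests last.

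Such a policy follows an order $\pi$ of the pairs until the first success. If this occurs in pair $j$, it continues with some order $\pi_j$ of the set $A_j$ of pairs after $j$. Its expected cost is $K\,\mathbb E(2-X)^++C$ minus the expected cost of the pairs that it never opens.

An outcome with exactly two successes, of weights $\alpha$ and $\alpha'$, has probability between $(1-\varepsilon\Omega)\varepsilon^2\alpha\alpha'$ and $\varepsilon^2\alpha\alpha'$. Moreover, $\Pr(X\ge3)\le(\varepsilon\Omega)^3/6$. The expected saving is therefore within $C\varepsilon^3\Omega^3=\varepsilon^2$ of $\varepsilon^2F$, where
$$F=\sum_j\Big(d_j\,c(A_j)+w_j\sum_{i\text{ before }l\text{ in }\pi_j}w_ic_l\Big).$$

For given $\pi$, the value $F$ is largest when every $\pi_j$ puts the small pairs first. Every three pairs then contribute the product of their $w$-values, multiplied by the larger ratio among the last two of them in $\pi$. This ratio is the largest of all three, except when a large pair precedes two small ones.

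Let $S_i$ be the set of small pairs after large pair $i$, and put $s_i=\sum_{j\in S_i}a_j$ and $q_i=\sum_{j\in S_i}a_j^2$. Up to a constant, the triples contribute $-L\sum_i(2s_i^2-2q_i)$. The terms $d_jc_l$, for $j$ before $l$, are of four kinds:

- Large before small contributes $\sum_i4ib(L-2ib)s_i$.
- Small before large contributes a constant minus $2L\sum_iq_i$.
- Small before small contributes between 0 and $2A^3$.
- Large before large is maximized when the large pairs appear in decreasing order of $i$.

The terms in $q_i$ cancel. Completing the square gives
$$F=F_0-2L\sum_{i=1}^{m-1}(s_i-ib)^2-U+e.$$
Here $F_0$ is an easily computed constant, $U\ge0$ vanishes when the large pairs are in decreasing order, and $-8mA^3\le e\le2A^3$.

If a partition exists, we alternate its groups with the large pairs in decreasing order and obtain $F\ge F_0-0.8L$. The sets $S_i$ are nested, so $s_i=ib$ for all $i$ would yield a partition. If there is none, every order therefore has $F\le F_0-1.8L$. The two cases are separated by at least $(L-2)\varepsilon^2$ in expected cost.

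All numerators and denominators in the instance are polynomial in $m$ and $b$, and the gap is an inverse polynomial fraction of OPT. For fixed $k$, a policy for these instances has polynomially many histories and can be evaluated exactly. An FPTAS would thus decide 3-PARTITION. □

Probabilities 0 and 1 are only a convenience in these proofs. Moving every $p_j$ by at most $\eta$ changes the expected cost of any policy by at most $n\eta\,c(N)$. The gap is at least $2^{-n}$ in Theorem 3 and inverse polynomial in Theorem 4. Both hardness results therefore persist when all probabilities lie strictly between 0 and 1.

## 6 Conclusions

Chains, rooted forests and series-parallel orders are the classical precedence structures for which $n$:$n$ systems can be tested optimally in polynomial time. For general $k$, each of these classes is PSPACE-complete and admits a PTAS, and none admits an FPTAS unless P = NP.

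The approximation scheme rests on a property of all precedence orders: at any one cost scale, a bounded number of ideals suffices for a near-optimal policy. The structure of the order is needed only to find those ideals. Our bound on their number is very large, so the scheme settles approximability but does not compete in practice with the algorithms of [17, 21].

Three questions remain open. How small can $M$ be in Theorem 1? Is the problem PSPACE-hard for chains of bounded length? And can $n$:$n$ systems with two-dimensional precedence constraints be solved exactly in polynomial time?
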